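# Detecting Specific-Shape Graph Anomalies under Arbitrary Independent Noise: A Sharp Converse to the Second Moment Method

Claude

*Autonomous unpublished manuscript*

## Abstract

A *specific-shape* anomaly alters the attributes on one unknown copy of a query graph inside a network. The second moment method can prove such an anomaly undetectable, but a large second moment does not imply that it can be detected. This paper proves a converse for every network and every shape, assuming independent attributes with known normal and anomalous laws. The optimized second moment is an energy of overlaps between copies. We show that the same energy, with smaller vertex weights, bounds the minimax error from above. For every fixed noise model, a one-vertex inequality gives the exact critical weight beyond which this converse fails. For Poisson counts with arbitrary expected values, the criterion locates the detectable log relative risk within a factor of two. For any graph planted in $G(N,p)$, at any density, it locates the detection threshold within a factor of two in the odds $p/(1-p)$. Both factors are optimal for the criterion. The results are statistical and carry no running-time guarantee.

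## Introduction

Attacks on computer networks often form stars, and contamination in water networks spreads along strips. Wu et al. (2019) express such knowledge by a query graph $\mathbb Q$. For an attributed graph $\mathbb G$ on $V=[n]$, let $\mathcal M(\mathbb Q)$ be the family of vertex sets of subgraphs of $\mathbb G$ isomorphic to $\mathbb Q$. Their algorithm, Query-map, optimizes a nonlinear cost over this family. An optimizer returns a copy of $\mathbb Q$ even from pure noise, so a prior question is when the anomaly can be told apart from noise at all.

Give each vertex a normal law $P_v$ and an anomalous law $P_v^+\ne P_v$ on a standard Borel space. Under $\mathbf P_S$, the attributes $X_v$ are independent, with law $P_v^+$ for $v\in S$ and law $P_v$ otherwise. We study the minimax risk

$$
\mathcal R=\inf_T\ \max_{S\in\mathcal M}\ \{\mathbf P_\emptyset(T=1)+\mathbf P_S(T=0)\},\tag{1}
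$$

where $T$ ranges over randomized tests. The main case is $\mathcal M=\mathcal M(\mathbb Q)$, but $\mathcal M$ may be any nonempty family of subsets of $V$.

Two examples come from the data of Wu et al. In disease surveillance, $X_v$ is a Poisson count with expected value $d_v$, which an outbreak multiplies by a relative risk $q$. In a sensor network, $X_v$ is a bit that raises a false alarm with probability $p$. Small counts and rare false alarms are far from the range of any Gaussian approximation.

**Related work.** The standard lower bound on (1) is the second moment method (Ingster and Suslina 2003). Arias-Castro et al. (2008) applied it to paths, and Addario-Berry et al. (2010) to general families in Gaussian noise. Elimelech and Huleihel (2025) gave bounds for arbitrary planted subgraphs. Choi, Patil, and Rinaldo (2026) transferred second moment bounds between exponential families. In these works the upper bounds come from particular tests, such as sums, degrees and scans, and are compared with the lower bounds by class or by regime (Table 1).

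Converses are known in some other settings. Lyons (1992) showed that an optimized second moment determines percolation probabilities on trees. For linear codes, Samorodnitsky (2020) bounded a weight enumerator by an entropy on the erasure channel. For Gaussian multiplicative chaos, Shamov (2016) showed that polynomial moments of the overlap kernel are necessary. We know of no published converse covering all families and all independent noise.

*Table 1: Representative guarantees for structured anomalies.*

| Work | Anomaly shape | Noise | Guarantee |
|---|---|---|---|
| Wu et al. 2019 | Any query graph | Enters through a cost | Convergence of an optimizer |
| Addario-Berry et al. 2010 | Any equal-size family | Gaussian | Bounds matching in examples |
| Elimelech and Huleihel 2025 | Any subgraph of $K_N$ | Bernoulli | Bounds matching in the dense regime and for many sparse families |
| Choi et al. 2026 | Relabeling-invariant classes | Exponential families | Polynomial-order thresholds for particular classes |
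| This paper | Any family | Any known independent laws | Converse with the exact critical weight |

The main contributions are as follows:

- **A converse for every shape and noise model.** An inequality checked at single vertices gives a finite-sample upper bound on (1), with no dependence on the size of the network or shape beyond the overlap energy (Theorem 1).
- **The exact critical weight.** For every fixed pair of laws, we find the weight below which the converse holds and above which it fails (Theorem 2).
- **Explicit criteria.** We compute this weight for Poisson and binary attributes, and obtain a formula for the detection threshold of every planted subgraph (Theorem 3 and its corollaries).

## Overlap Energy Criterion

Fix positive vertex weights $w=(w_v)$. For a probability law $\nu$ on $\mathcal M$, define

$$
U_\nu(S)=\sum_{S'}\nu(S')\prod_{v\in S\cap S'}(1+w_v),\qquad
\mathcal E(w;\nu)=\sum_S\nu(S)U_\nu(S).
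$$

The *overlap energy* is $\mathcal E(w)=\min_\nu\mathcal E(w;\nu)$. Expanding the product gives

$$
\mathcal E(w;\nu)=\sum_{B\subseteq V}\nu\{S:B\subseteq S\}^2\prod_{v\in B}w_v,\tag{2}
$$

so $\mathcal E(w)$ is the value of a convex quadratic program. It is small when copies can be spread out so that two independent copies overlap little.

Write $D$ for Kullback–Leibler divergence, $\chi_v^2=\chi^2(P_v^+\|P_v)$, and $\mathbf P_\pi=\sum_S\pi(S)\mathbf P_S$. When all $\chi_v^2$ are finite, the second moment method gives

$$
\mathcal R\ge\max\Big\{\frac{3}{4\mathcal E(\chi^2)},\ 1-\tfrac12\sqrt{\mathcal E(\chi^2)-1}\Big\},\qquad
\min_\pi D(\mathbf P_\pi\|\mathbf P_\emptyset)\le\log\mathcal E(\chi^2).\tag{3}
$$

We reverse (3) in three steps.

a) Introduce a reference noise on the unit circle. A normal attribute is uniform, and an anomalous attribute follows harmonic measure from an interior point.

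b) For this noise, $\mathcal E(w;\nu)$ is the squared norm of an analytic function, and the numbers $U_\nu(S)$ are values of that function. Subharmonicity then gives the converse.

c) Replace the reference noise by the actual noise, one vertex at a time.

Step b) loses nothing at a single vertex, by the equality case of Jensen's inequality familiar from Szegő's theorem (Rudin 1987). This is why the resulting weight is exact. Step c) adapts the usual proof that the "less noisy" order of channels tensorizes (see Polyanskiy and Wu 2017).

## Theoretical Analysis

This section gives 1) the risk bound and 2) the largest weights for which such a bound can hold. Both use the function

$$
\psi_w(a)=\max_{t\ge0}\ \big\{2a\log(1+t)-\log(1+t^2/w)\big\},\qquad 0\le a\le1.
$$

**Definition 1. Admissible Weight.** Let $0<\alpha<1$ and $\gamma=\alpha/(1-\alpha)$. A number $w>0$ is *$\alpha$-admissible* for $(P,P^+)$ if, for all $a\in[0,1]$ and all probability laws $\tilde P,\tilde P^+$,

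$$
D\big((1-a)\tilde P+a\tilde P^+\,\|\,P\big)+\gamma\big[(1-a)D(\tilde P\|P)+aD(\tilde P^+\|P^+)\big]\ge\psi_w(a),\tag{4}
$$

with $0\cdot\infty=0$. It is *1-admissible* if

$$
D\big((1-a)P+aP^+\,\|\,P\big)\ge\psi_w(a)\quad\text{for all }a\in[0,1].\tag{5}
$$

The *critical weight* $w^*(P,P^+)$ is the supremum of the 1-admissible weights.

These conditions involve neither the network nor the shape. Condition (4) is a version of (5) that is stable under perturbation of the noise, and it implies (5).

**Theorem 1. Converse to the Second Moment Method.** *Let $\mathcal M$ be any nonempty family, and let $w_v$ be $\alpha$-admissible for $(P_v,P_v^+)$ at every vertex. If $\alpha<1$, then*

$$
\mathcal R\le\mathcal E(w)^{-(1-\alpha)}.\tag{6}
$$

*If $\alpha=1$, then $D(\mathbf P_\pi\|\mathbf P_\emptyset)\ge\log\mathcal E(w)$ for every prior $\pi$ on $\mathcal M$.*

Thus (3) and (6) bound the risk from both sides by the same function of the network and shape. The next theorem shows that its argument cannot be improved.

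**Theorem 2. Exact Critical Weight.** *Suppose all vertices have the same pair $(P,P^+)$ and the same weight $w>0$.*

*(a) If $w<w^*(P,P^+)$, there is $c=c(P,P^+,w)>0$ such that $\mathcal R\le\mathcal E(w)^{-c}$ for every $n$ and every $\mathcal M$.*

*(b) If $w>w^*(P,P^+)$, let $\mathbb Q_s$ be any sequence of connected query graphs with $s\to\infty$ vertices. There are networks $\mathbb G_s$ for which $\mathcal M(\mathbb Q_s)$ satisfies $\mathcal E(w)\to\infty$ and $\mathcal R\to1$.*

## Application to Well-known Noise Models

For $q\ge1$, put

$$
h_\alpha(q)=\frac{1-\alpha+\alpha q-q^\alpha}{1-\alpha}\quad(0<\alpha<1),\qquad h_1(q)=q\log q-q+1.
$$

**Theorem 3. Weights for Counts and Sensors.**

*(a) For $P=\mathrm{Poisson}(d)$ and $P^+=\mathrm{Poisson}(qd)$ with $d>0$ and $q>1$, the weight $e^{dh_\alpha(q)}-1$ is $\alpha$-admissible for every $\alpha\in(0,1]$. Moreover, $w^*=e^{dh_1(q)}-1$.*

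*(b) For $P=\mathrm{Bernoulli}(p)$ and $P^+=\mathrm{Bernoulli}(p^+)$ with $0<p<p^+\le1$,*

$$
w^*=\min\big\{\chi^2/2,\ e^{D(P^+\|P)}-1\big\},
$$

*and this weight is 1-admissible. If $p^+\ge1-p$, then $w^*=\chi^2/2$.*

*(c) If $p^+=1$, so that $\chi^2=W:=(1-p)/p$, then $\alpha W/2$ is $\alpha$-admissible for every $\alpha\in(0,1]$.*

Part (b) includes sensors whose readings are flipped independently with probability $p<1/2$. At every such rate, the critical weight is exactly half the second moment weight.

For counts, write $d(B)=\sum_{v\in B}d_v$ and

$$
\mathcal E_d(\beta)=\min_\nu\ \mathbb E_{S,S'\sim\nu}\,e^{\beta d(S\cap S')},
$$

where $S,S'$ are independent. Let $\mathcal R(q)$ be the risk at relative risk $q$.

**Corollary 3.1. Poisson Counts.** *For every family, all $d_v>0$, all $q>1$ and all $\alpha\in(0,1)$,*

$$
\frac{3}{4\,\mathcal E_d((q-1)^2)}\le\mathcal R(q)\le\mathcal E_d(h_\alpha(q))^{-(1-\alpha)}.
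$$

*Along any sequence of instances, $\mathcal E_d((q-1)^2)\to\infty$ is necessary for $\mathcal R(q)\to0$ and sufficient for $\mathcal R(q^2)\to0$. Here $q^2$ cannot be replaced by $q^c$ for any fixed $c\in(0,2)$.*

The critical exponent $h_1(q)\,d(S\cap S')$ has a familiar meaning. It is the expectation-based Poisson (EBP) score (Neill 2009) of the overlap $S\cap S'$ at the mean outbreak counts. So the score that Wu et al. optimize on one copy, when evaluated on the overlap of two copies, gives the sharp sufficient condition of this form.

Next let the coordinates be the edges of $K_N$. We test $G(N,p)$ against its union with a uniformly random copy of a graph $H\subseteq K_N$ having at least one edge. Let $\mathrm{sub}(J,H)$ count the subgraphs of $H$ isomorphic to $J$, and set

$$
Z_H(w)=1+\sum_{j\ge1}z_jw^j,\qquad z_j=\sum_{J}\frac{\mathrm{sub}(J,H)^2}{\mathrm{sub}(J,K_N)}.
$$

The inner sum is over isomorphism types $J\subseteq H$ with $j$ edges and no isolated vertices.

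**Corollary 3.2. Every Planted Subgraph.** *Let $W=(1-p)/p$. For all $N$, $H$, $p\in(0,1)$ and $\alpha\in(0,1)$, the optimal sum of the two error probabilities satisfies*

$$
\frac{3}{4Z_H(W)}\le\mathcal R\le Z_H(\alpha W/2)^{-(1-\alpha)}.
$$

*Also,*

$$
\log Z_H(W/2)\le D(\text{planted}\,\|\,G(N,p))\le\log Z_H(W).
$$

*With $\rho_H=\max_j z_j^{1/j}$, we have $\mathcal R\to0$ if $W\rho_H\to\infty$, and $\mathcal R\to1$ if $W\rho_H\to0$. The constant $1/2$ is optimal: for $p=1/2$ and every $\theta>1/2$, there are stars $H$ with $Z_H(\theta W)\to\infty$ and $\mathcal R\to1$.*

The quantity $\rho_H$ plays the role that the expectation threshold plays for subgraph containment (Park and Pham 2024). For detection, no logarithmic factor is lost.

Finally, an anomaly may match its query only in part, as in the best-effort matching that Wu et al. propose as future work. Let a random set $A\subseteq V$, with any known law, be forced to read 1 over an independent $\mathrm{Bernoulli}(p)$ background. Define

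$$
C(w)=\min_{\mathcal T}\ \big\{\Pr(A\notin\mathcal T)+1/\mathcal E_{\mathcal T}(w)\big\},
$$

where $\mathcal T$ ranges over nonempty families and $\mathcal E_{\mathcal T}$ is the overlap energy of $\mathcal T$.

**Corollary 3.3. Partial Matches.** *For every law of $A$ and every $\alpha\in(0,1)$, the optimal sum $r$ of the two error probabilities satisfies*

$$
C(W)^2/14\le r\le2\,C(\alpha W/2)^{1-\alpha}.
$$

## Conclusion

For independent attributes with known laws, one overlap energy bounds the risk of detecting a specific-shape anomaly from both sides. The best weight in the upper bound is determined at a single vertex. Exact thresholds inside the resulting window, dependent attributes, and efficient tests attaining (6) are not treated here.

## Appendix

We write $D(X\|P)$ for the divergence of the law of $X$ from $P$, and $D(X\mid Y\,\|\,P)$ for the random divergence of its conditional law. We use the chain rule, convexity and data processing for $D$. We also use the Donsker–Varadhan formula

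$$
D(R\|P)=\sup_{f\text{ bounded}}\{\mathbb E_Rf-\log\mathbb E_Pe^f\}.\tag{7}
$$

By truncation, the lower bound on $D$ in (7) also holds for $f$ that is only bounded above.

### A1. Proof of Theorem 1

We first record the properties of $\psi_w$.

**Lemma 4.** *Let $\Delta=\sqrt{1+4wa(1-a)}$. The maximum defining $\psi_w(a)$ is attained at $t=2aw/(1+\Delta)\in[0,w]$. Moreover,*

$$
\psi_w(0)=\psi_w'(0)=0,\qquad\psi_w(1)=\log(1+w),\qquad\psi_w''(a)=\frac{4w}{\Delta(1+\Delta)}.
$$

*Hence $\psi_w(a)\le wa^2$, and $\psi_w(a)/a^2\to w$ as $a\to0$. The function is continuous in $(w,a)$, and strictly increasing in $w$ for $a>0$.*

*Proof.* The derivative of the objective in $t$ has the sign of $aw-t-(1-a)t^2$. Its nonnegative root is the stated $t$, and $\Delta=1+2(1-a)t$. Differentiation in $a$ gives $\psi_w'=2\log(1+t)$ and $t'=(w+t^2)/\Delta$. Since $a(w+t^2)=t(1+t)$, we get $\psi_w''=2t/(a\Delta)$, which is the stated formula. The rest follows from $\Delta\ge1$, from $t=w$ at $a=1$, and from $t>0$ when $a>0$. ∎

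Now define the reference noise. Let $\omega$ be the uniform law on the unit circle. For a weight $w$, put $r=\sqrt{w/(1+w)}$ and $k(z)=1/(1-rz)$. Harmonic measure $\omega^+$ from the point $r$ has density $\ell(z)=(1-r^2)/|1-rz|^2$ with respect to $\omega$. We have $k(0)=1$ and $k(r)=1+w$. On the circle,

$$
k+\bar k=1+\ell,\qquad |k|^2=(1+w)\ell.\tag{8}
$$

A subscript $v$ indicates that the weight is $w_v$.

**Lemma 5.** *(a) For all $a\in[0,1]$, $D((1-a)\omega+a\omega^+\|\omega)\le\psi_w(a)$.*

*(b) Let $S\in\mathcal M$ be random. Given $S$, let the $Z_v$ be independent, with law $\omega_v^+$ for $v\in S$ and law $\omega$ otherwise. For every law $\nu$ on $\mathcal M$,*

$$
D(Z\|\omega^{\otimes n})\ge2\,\mathbb E\log U_\nu(S)-\log\mathcal E(w;\nu).
$$

*Proof.* (a) By continuity, choose $y\in[0,1]$ with $a=(y+y^2w)/(1+y^2w)$. Let $F=1-y+yk$. By (8), on the circle,

$$
|F|^2=1-y+(y+y^2w)\ell=(1+y^2w)(1-a+a\ell).
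$$

The real part of $F$ is positive on the closed disc, so $\log|F|$ is harmonic there. Its means under $\omega$ and $\omega^+$ are therefore $\log F(0)=0$ and $\log F(r)=\log(1+yw)$. The divergence equals $2a\log(1+yw)-\log(1+y^2w)$. This is the objective defining $\psi_w(a)$ at $t=yw$.

(b) Let

$$
F(z)=\sum_{S'}\nu(S')\prod_{v\in S'}k_v(z_v).
$$

Under $\omega$, the function $k_v$ has mean 1 and $|k_v|^2$ has mean $1+w_v$. Thus $\int|F|^2\,d\omega^{\otimes n}=\mathcal E(w;\nu)$. At the point with coordinates $r_v\mathbf 1\{v\in S\}$, the value of $F$ is $U_\nu(S)$.

The function $F$ is holomorphic near the closed polydisc. So $\log|F|$ is bounded above there, and in each variable it is subharmonic or identically $-\infty$. Bounding it by its Poisson integral in each variable in turn gives

$$
\mathbb E[\log|F(Z)|\mid S]\ge\log U_\nu(S).
$$

Apply (7) with $f=\log|F|^2$. ∎

**Lemma 6.** *Let every $w_v$ be $\alpha$-admissible, with $\alpha<1$. For every jointly distributed pair $(S,X)$ with $S\in\mathcal M$, and every law $\nu$ on $\mathcal M$,*

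$$
D(X\|\mathbf P_\emptyset)+\gamma\,\mathbb E\,D(X\mid S\,\|\,\mathbf P_S)\ge2\,\mathbb E\log U_\nu(S)-\log\mathcal E(w;\nu).\tag{9}
$$

*For $\alpha=1$, the same holds without the second term on the left, provided that $X$ has conditional law $\mathbf P_S$ given $S$.*

*Proof.* Generate $Z$ as in Lemma 5(b), conditionally independently of $X$ given $S$. For $0\le j\le n$, let

$$
K_j=D\big((X_1,\dots,X_j,Z_{j+1},\dots,Z_n)\,\|\,P_1\otimes\dots\otimes P_j\otimes\omega^{\otimes(n-j)}\big).
$$

Fix $j\ge1$. Put $Y=(X_{<j},Z_{>j})$, $\sigma=\mathbf 1\{j\in S\}$ and $a=\Pr(\sigma=1\mid Y)$. Let $b$ be the divergence of $Y$ from its product reference law. The chain rule gives

$$
K_j=b+\mathbb E\,D(X_j\mid Y\,\|\,P_j),\qquad K_{j-1}=b+\mathbb E\,D(Z_j\mid Y\,\|\,\omega).
$$

Given $Y$, the law of $Z_j$ is $(1-a)\omega+a\omega_j^+$. By Lemma 5(a),

$$
K_{j-1}\le b+\mathbb E\,\psi_{w_j}(a).
$$

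Apply (4), taking $\tilde P$ and $\tilde P^+$ to be the conditional laws of $X_j$ given $(Y,\sigma=0)$ and $(Y,\sigma=1)$. Let $P_{S,j}$ be the $j$-th factor of $\mathbf P_S$, which depends only on $\sigma$. We obtain

$$
\begin{aligned}
K_{j-1}&\le K_j+\gamma\,\mathbb E\,D(X_j\mid Y,\sigma\,\|\,P_{S,j})\\
&\le K_j+\gamma\,\mathbb E\,D(X_j\mid Y,S\,\|\,P_{S,j})\\
&=K_j+\gamma\,\mathbb E\,D(X_j\mid X_{<j},S\,\|\,P_{S,j}).
\end{aligned}
$$

The second line uses convexity. The third uses the conditional independence of $Z$ and $X$. By the chain rule, the last expectations sum over $j$ to $\mathbb E\,D(X\mid S\,\|\,\mathbf P_S)$. Hence the left side of (9) is at least $K_0$, and Lemma 5(b) applies.

For $\alpha=1$, the two conditional laws are exactly $P_j$ and $P_j^+$. Then (5) gives $K_{j-1}\le K_j$, and we conclude in the same way. ∎

*Proof of Theorem 1.* Let $\nu$ minimize $\mathcal E(w;\nu)$. Moving mass toward any $S$ cannot decrease the energy, so $U_\nu(S)\ge\mathcal E(w)$ for all $S\in\mathcal M$. The right side of (9) is thus at least $\log\mathcal E(w)$. This proves the case $\alpha=1$.

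Let $\alpha<1$ and fix a prior $\pi$. Write $p_\emptyset,p_S,p_\pi$ for densities with respect to a common measure, and put $I=\int p_\pi^\alpha p_\emptyset^{1-\alpha}$. We claim that $I\le\mathcal E(w)^{-(1-\alpha)}$, and we may assume $I>0$.

Draw $X$ with density $p_\pi^\alpha p_\emptyset^{1-\alpha}/I$. Then draw $S$ with probabilities $\pi(S)p_S(X)/p_\pi(X)$. The divergence of $(S,X)$ from the joint law $\pi(S)\mathbf P_S(dx)$ equals $D(X\|\mathbf P_\pi)$. By the chain rule,

$$
\mathbb E\,D(X\mid S\,\|\,\mathbf P_S)\le D(X\|\mathbf P_\pi).
$$

The choice of density gives $(1-\alpha)D(X\|\mathbf P_\emptyset)+\alpha D(X\|\mathbf P_\pi)=-\log I$. Multiplying (9) by $1-\alpha$ now proves the claim.

Since $\mathcal M$ is finite, the minimax theorem gives

$$
\mathcal R=\max_\pi\int\min(p_\emptyset,p_\pi).\tag{10}
$$

Each integral is at most the corresponding $I$, which proves (6). ∎

For completeness, we derive the classical bounds (3). The likelihood ratio $L=d\mathbf P_\pi/d\mathbf P_\emptyset$ has null mean 1 and null second moment $M=\mathcal E(\chi^2;\pi)$. Choose $\pi$ to minimize $M$. Then use (10) together with

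$$
\min(1,L)\ge \frac LM-\frac{L^2}{4M^2},\qquad \mathbb E_\emptyset|L-1|\le\sqrt{M-1},\qquad \mathbb E_\pi\log L\le\log M.
$$

### A2. Proof of Theorem 2

The following lemma certifies admissibility.

**Lemma 7.** *Let $f$ be bounded, or nonnegative with $\mathbb E_Pe^f<\infty$. The left side of (4) is at least*

$$
\Gamma_\gamma(f,a)=-\log\mathbb E_Pe^f-\gamma(1-a)\log\mathbb E_Pe^{-f/\gamma}-\gamma a\log\mathbb E_{P^+}e^{-f/\gamma}.
$$

*Proof.* For bounded $f$, apply (7) to the three divergences, using $f$, $-f/\gamma$ and $-f/\gamma$. The expectations under $\tilde P$ and $\tilde P^+$ cancel. For nonnegative $f$, truncate and pass to the limit. ∎

Put $\mathsf D(a)=D((1-a)P+aP^+\|P)$. If $\chi^2<\infty$, then $\mathsf D(a)/a^2\to\chi^2/2$ as $a\to0$. This follows by dominated convergence from $0\le(1+u)\log(1+u)-u\le u^2$ for $u\ge-1$. Taking $a\to0$ and $a=1$ in (5) therefore gives

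$$
w^*\le\min\{\chi^2/2,\ e^{D(P^+\|P)}-1\}.\tag{11}
$$

*Proof of (a).* By Theorem 1, it suffices to show that $w$ is $\alpha$-admissible for some $\alpha<1$. The left side of (4) is nondecreasing in $\gamma$. By compactness, it is enough to establish (4) in a neighborhood of each $a\in[0,1]$, for some finite $\gamma$ depending on that point.

*Near zero.* By (11), $\chi^2>2w$. Hence there is a bounded $\zeta$ with

$$
\mathbb E_P\zeta=0,\qquad\mathbb E_P\zeta^2\le1,\qquad\mu:=\mathbb E_{P^+}\zeta>\sqrt{2w}.
$$

If $P^+\ll P$, take a centered and normalized truncation of $dP^+/dP$. Otherwise, take a large multiple of the indicator of a $P$-null set of positive $P^+$-measure. Choose $\alpha<1$ with $\alpha\mu^2/2>w$. Taylor expansion and $1+1/\gamma=1/\alpha$ give

$$
\Gamma_\gamma(\alpha a\mu\zeta,a)\ge\alpha a^2\mu^2-\tfrac12(1+1/\gamma)(\alpha a\mu)^2-O(a^3)=\tfrac12\alpha\mu^2a^2-O(a^3).
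$$

For small $a$, this is at least $wa^2\ge\psi_w(a)$.

*Near a point $a>0$.* Some weight larger than $w$ is 1-admissible, so $\mathsf D(a)>\psi_w(a)$ by Lemma 4. By (7), some bounded $f$ satisfies

$$
(1-a)\mathbb E_Pf+a\mathbb E_{P^+}f-\log\mathbb E_Pe^f>\psi_w(a).
$$

The left side is the limit of $\Gamma_\gamma(f,a)$ as $\gamma\to\infty$. So $\Gamma_\gamma(f,a)>\psi_w(a)$ for some finite $\gamma$. By continuity, this persists in a neighborhood of $a$. ∎

*Proof of (b).* Choose $a\in(0,1]$ and numbers $\eta',\eta$ with $\mathsf D(a)<\eta'<\eta<\psi_w(a)$. Put $m=\lceil s/a\rceil$ and $K=\lceil e^{\eta m}\rceil$. Let $\mathbb G_s$ consist of $K$ disjoint cliques of size $m$. As $\mathbb Q_s$ is connected, $\mathcal M(\mathbb Q_s)$ consists of the $s$-sets lying in one clique.

Let $\nu$ be a law on the $s$-subsets of one clique. Cauchy–Schwarz and (2) give, for $t\ge0$,

$$
(1+t)^{2s}=\Big(\sum_Bt^{|B|}\nu\{S:B\subseteq S\}\Big)^2\le(1+t^2/w)^m\,\mathcal E(w;\nu).
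$$

Optimizing in $t$,

$$
\mathcal E(w;\nu)\ge e^{m\psi_w(s/m)}.\tag{12}
$$

Under any law on $\mathcal M(\mathbb Q_s)$, two independent copies lie in the same clique with probability at least $1/K$. Therefore $\mathcal E(w)\ge e^{m\psi_w(s/m)}/K\to\infty$.

To bound the risk, we use the standard truncation argument. Since $\mathsf D(a)<\infty$, the ratio $\lambda=dP^+/dP$ exists. The uniform prior has likelihood ratio $L=K^{-1}\sum_iL_i$, where $L_i$ corresponds to a uniform $s$-subset of clique $i$. Expanding the product shows that

$$
\Pr(\mathrm{Bin}(m,a)=s)\,L_i\le\prod_{v\in\text{clique }i}(1-a+a\lambda(X_v)).
$$

The binomial probability is $e^{-o(m)}$. When the anomaly is in clique $i$, the law of large numbers shows that the logarithm of the product is $m\mathsf D(a)+o_P(m)$. Thus $\tilde L_i=L_i\mathbf 1\{L_i\le e^{\eta'm}\}$ has null mean tending to 1.

Under the null, the $\tilde L_i$ are independent. Their average $\tilde L$ has variance at most $e^{\eta'm}/K\to0$. By (10), $\mathcal R\ge\mathbb E_\emptyset\min(1,\tilde L)\to1$. ∎

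### A3. Proof of Theorem 3

*(a)* Let $\alpha<1$, and first consider the pair $(\mathrm{Poisson}(\delta),\mathrm{Poisson}(q\delta))$. Put $u=1+a(q-1)$ and $f(x)=\alpha x\log u$. The Poisson moment generating function gives

$$
\Gamma_\gamma(f,a)=\delta\,[1-u^\alpha+\gamma(u-u^\alpha)]=\delta h_\alpha(u).
$$

We have $h_\alpha(1)=h_\alpha'(1)=0$, and $h_\alpha''(u)=\alpha u^{\alpha-2}$ is decreasing. Hence $h_\alpha(u)\ge a^2h_\alpha(q)$. By Lemmas 4 and 7, $w_0=\delta h_\alpha(q)$ is $\alpha$-admissible.

Next, $w=(1+w_0)^m-1$ is $\alpha$-admissible for the $m$-fold product of this pair. To see this, apply Lemma 6 to the family $\{\emptyset,[m]\}$. Let $S=[m]$ with probability $a$. Give $X$ the conditional law $\tilde P^+$ when $S=[m]$, and $\tilde P$ otherwise. If $\nu([m])=y$, the right side of (9) is

$$
2a\log(1+yw)-\log(1+y^2w).
$$

By Lemma 4, its maximum over $y\in[0,1]$ is $\psi_w(a)$.

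Take $\delta=d/m$. Splitting a count uniformly among $m$ bins sends the original Poisson pair to this product pair. The splitting commutes with mixtures and does not increase any divergence in (4). So $(1+dh_\alpha(q)/m)^m-1$ is $\alpha$-admissible for the original pair. Let $m\to\infty$.

Since (4) implies (5), letting $\alpha\to1$ gives the case $\alpha=1$. Finally, $D(P^+\|P)=dh_1(q)$, so (11) identifies $w^*$.

*(b)* Let $w$ be the stated minimum. By (11), we need only show that $g=\mathsf D-\psi_w\ge0$. We have $g(0)=g'(0)=0$ and $g(1)\ge0$. For $a<1$, direct differentiation and Lemma 4 give

$$
\frac1{\mathsf D''(a)}=a(1-a)+\Lambda(a),\qquad\frac1{\psi_w''(a)}=a(1-a)+\frac{1+\Delta}{4w},
$$

where

$$
\Lambda(a)=\frac{(1-a)p(1-p)+ap^+(1-p^+)}{(p^+-p)^2}.
$$

Thus $g''$ has the sign of $(1+\Delta)/(4w)-\Lambda(a)$. This function is concave in $a$. At zero it equals $1/(2w)-1/\chi^2\ge0$. So $g$ is convex on an initial interval and concave on the remainder. The endpoint conditions give $g\ge0$.

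If $p^+\ge1-p$, then $\Lambda(a)\le1/\chi^2$ throughout. Taking $w=\chi^2/2$ then gives $g''\ge0$ everywhere, so this weight is 1-admissible.

*(c)* The case $\alpha=1$ is part (b). For $\alpha<1$, fix $t\ge0$ and put $x=\gamma[1-(1+t)^{-2/\gamma}]$. Define $f$ by

$$
e^{f(1)}=(1+t)^2,\qquad e^{f(0)}=\Big(1+\frac{x}{\gamma W}\Big)^{-\gamma}.
$$

Then $\mathbb E_Pe^{-f/\gamma}=1$ and $\mathbb E_{P^+}e^{-f/\gamma}=(1+t)^{-2/\gamma}$. For $u\ge0$ and $c>0$,

$$
1-cu\le(1+u)^{-c}\le1-cu+\tfrac12c(c+1)u^2.
$$

Hence $0\le x\le2t$ and $x\ge2t-(1+2/\gamma)t^2$. Applying the same upper bound to $e^{f(0)}$, and using $(1-p)/W=p$, we get

$$
\mathbb E_Pe^f\le1+p\Big[2t+t^2-x+\frac{x^2}{2\alpha W}\Big]\le1+\frac{2pt^2}{\alpha}\Big(1+\frac1W\Big)=1+\frac{2t^2}{\alpha W}.
$$

So $\Gamma_\gamma(f,a)\ge2a\log(1+t)-\log(1+t^2/w)$ with $w=\alpha W/2$. Maximize over $t$ and apply Lemma 7. ∎

### A4. Proofs of the Corollaries

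*Corollary 3.1.* Here $1+\chi_v^2=e^{d_v(q-1)^2}$. The bounds follow from (3) and Theorems 1 and 3(a). Sufficiency at $q^2$ follows from $h_{1/2}(q^2)=(q-1)^2$.

For $0<c<2$, fix $q$ so large that $h_1(q^c)<(q-1)^2$. Apply Theorem 2(b) to the pair $(\mathrm{Poisson}(1),\mathrm{Poisson}(q^c))$ with $w=e^{(q-1)^2}-1$. ∎

*Corollary 3.2.* Vertex permutations act transitively on the edge sets of copies of $H$. The energy and the divergence are convex in the prior, and the integral in (10) is concave. By averaging, the uniform prior is optimal for all three.

An edge set of type $J$ lies in a uniform copy with probability $\mathrm{sub}(J,H)/\mathrm{sub}(J,K_N)$. So (2) gives $\mathcal E(w)=Z_H(w)$. The displayed bounds follow from (3) and Theorems 1 and 3(c).

If $W\rho_H\ge4$, then $Z_H(W/4)\ge W\rho_H/4$. If $W\rho_H<1$, then $Z_H(W)\le1/(1-W\rho_H)$. The two limits follow from the upper bound at $\alpha=1/2$ and from (3).

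For sharpness, take $p=1/2$, so that $W=1$, and choose $c\in(1/\theta,2)$. Put $m=N-1$, and let $H$ be the star with $s=\lfloor\sqrt{cN\log N}\rfloor$ edges. Two copies share their center with probability $1/N$. By (12) and Lemma 4,

$$
Z_H(\theta)\ge N^{-1}e^{m\psi_\theta(s/m)}=N^{c\theta-1+o(1)}\to\infty.
$$

The likelihood ratio is $N^{-1}\sum_iL_i$, where $L_i=2^s\binom{\deg i}{s}/\binom ms$. When the center is $i$, we have $2\deg i-m=s+O_P(\sqrt N)$. Using $\log u\le u-1$,

$$
\log L_i\le\sum_{j=0}^{s-1}\frac{2\deg i-m-j}{m-j}=(c/2+o_P(1))\log N.
$$

Fix $b\in(c/2,1)$ and set $\tilde L_i=L_i\mathbf 1\{L_i\le N^b\}$. Its null mean tends to 1, and its null second moment is at most $N^b$.

For $i\ne j$, the variables $\tilde L_i,\tilde L_j$ are independent under the null given the edge $ij$. Each has conditional mean at most $1+s/m$. Hence the average of the $\tilde L_i$ has second moment at most $N^{b-1}+(1+s/m)^2\to1$. It therefore converges to 1 in probability, and $\mathcal R\to1$. ∎

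*Corollary 3.3.* Using a minimax test for $\mathcal T$ gives

$$
r\le\Pr(A\notin\mathcal T)+\mathcal E_{\mathcal T}(\alpha W/2)^{-(1-\alpha)}.
$$

Taking $\mathcal T$ to be all subsets shows that $C\le1$. The upper bound follows by choosing the minimizing $\mathcal T$.

For the lower bound, take an optimal test. Let $\mathcal T$ consist of the sets that it misses with probability at most $\sqrt r$. This family is nonempty, and Markov's inequality gives $\Pr(A\notin\mathcal T)\le\sqrt r$. Its minimax risk is at most $r+\sqrt r\le2\sqrt r$. By (3), $1/\mathcal E_{\mathcal T}(W)\le\frac83\sqrt r$. Thus $C(W)\le\frac{11}3\sqrt r$, and $(11/3)^2<14$. ∎
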